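# The Kalman-Like Estimator Need Not Be Jointly Optimal for Remote Estimation over a Partially Observed Gilbert–Elliott Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor reports a scalar autoregressive process over a Gilbert–Elliott channel, whose state it learns only from its own transmission attempts. The cost is a discounted sum of squared error and transmission power. Dutta, Singh and Bhatnagar assume symmetric unimodal noise, nonnegative channel correlation and a stability condition. Their main theorem asserts that the Kalman-like estimator is jointly optimal with a scheduler that is even in the error and has a threshold in the channel belief. We show that this theorem is false as stated, so it has no proof at full strength. For suitable parameters satisfying its hypotheses, with Gaussian noise, any initial belief and a sufficiently large transmission price, a modified estimator does strictly better. We then give short proofs of restricted forms under the same hypotheses. An even threshold scheduler is optimal for the Kalman-like estimator, and this pair is optimal among all pairs with an even scheduler. If the channel is memoryless, the pair is optimal among all pairs.**

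## I. Introduction

In a wireless networked control system, a sensor and a remote estimator share an objective but not their information. Silence can itself tell the estimator something about the source, so the two strategies must be designed together.

We study the model of Dutta, Singh and Bhatnagar [1]. The source is autoregressive (AR), and the link is a Gilbert–Elliott (GE) channel. The sensor sees the channel state only after an attempt. The estimator cannot tell a lost packet from silence.

Several works treat a single decision maker. Yao, Bedewy and Shroff [2] obtain a threshold in the channel belief for an age-of-information cost. Dutta and Singh [3] do so for a Gaussian AR source with a fixed linear estimator. Mitsuhashi and Sasahara [4] prove monotonicity results for hidden Markov channels when the scheduler observes only the holding time.

Joint optimality is usually proved by the rearrangement method of Hajek, Mitzel and Yang [5]. It is used in [6], [7] for ideal channels, while [8], [9] treat packet drops. In [9] the channel is Markov, but its state is learned with unit delay whether or not the sensor transmits. Asymmetric policies can be better if the estimator observes the attempts [10], or if an additional noisy channel is available [11]. Neither feature is present here.

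Theorem 4.1 of [1] claims that joint optimality persists when the channel is only partially observed. Our contributions are as follows.

1. We disprove this claim by a Gaussian counterexample with an unstable source and a large transmission price (Theorem 4.1 below). We know of no earlier counterexample for this model.
2. Under the hypotheses of [1], we prove its conclusions about the scheduler when the estimator is Kalman-like or the scheduler is required to be even (Theorem 4.2). The key inequality comes from [2, Lemma 1(c)] and is also used in [3]. Our induction needs no folded model.
3. For a memoryless channel, we prove all its conclusions directly from Riesz's inequality, without a coordinator or a dynamic program on densities. Results of this kind are known [8], [9], and the use of rearrangement follows [5], [6].

*Notations:* $|I|$ is the length of $I$, $\mathbf 1_I$ is its indicator, and $*$ is convolution. The symmetric decreasing rearrangement of $\mu\ge0$ is $\mu_\sigma$. A function is *even and increasing* if it is a nondecreasing function of $|e|$.

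## II. Problem Formulation

The source is $x(t+1)=ax(t)+w(t)$, with $x(0)$ known to both parties.

**Assumption 1.** The $w(t)$ are i.i.d. with finite variance $\sigma_w^2$. Their density $\varphi$ is symmetric and unimodal about $0$.

The channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the noise, with $p_{i1}=\mathbb P(c(t+1)=1\mid c(t)=i)\in(0,1)$. The sensor chooses $u(t)\in\{0,1\}$. The estimator receives $y(t)=x(t)$ if $u(t)c(t)=1$, and the blank symbol $\Xi$ otherwise.

### A. Decision makers

A scheduler $f$ chooses $u(t)$ from $x(0),\dots,x(t)$ and the past values of $u$ and $y$. Let $b(t)$ be the probability that $c(t)=1$ given this information. Then $b(t+1)$ is $p_{11}$ after a success, $p_{01}$ after a failure, and $\mathcal T(b(t))$ after silence, where
$$\mathcal T(b)=bp_{11}+(1-b)p_{01}.$$
An estimator $g$ chooses $\hat x(t)$ from $y(0),\dots,y(t)$.

### B. Optimization Problem

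*Problem 1:* Given $\beta\in(0,1)$ and $\lambda>0$, minimize
$$J(f,g)=\mathbb E\sum_{t\ge0}\beta^t\big[(x(t)-\hat x(t))^2+\lambda u(t)\big].$$

## III. Preliminary Results

The *Kalman-like estimator* $g^\star$ outputs $v(t)$. Here $v(0)=x(0)$, and for $t\ge1$ we set $v(t)=av(t-1)$ if $y(t)=\Xi$ and $v(t)=x(t)$ otherwise. The errors before and after transmission satisfy
$$e(0)=0,\qquad e^+(t)=x(t)-v(t)=(1-u(t)c(t))\,e(t),\qquad e(t+1)=ae^+(t)+w(t).$$

With $g^\star$ fixed, $(e(t),b(t))$ is a controlled Markov process with respect to the sensor's information. The optimal $n$-slot costs are therefore given by $V_0=0$ and
$$
\begin{aligned}
Q_n^0(e,b)&=e^2+\beta\,\mathbb E\,V_n(ae+w,\mathcal T(b)),\\
Q_n^1(e,b)&=\lambda+b\,Q_n^0(0,1)+(1-b)\,Q_n^0(e,0),\\
V_{n+1}&=\min\{Q_n^0,Q_n^1\}.
\end{aligned}\tag{1}
$$
These functions increase with $n$. Denote their limits by $Q^0,Q^1,V$, and let $f^\star$ transmit exactly when $Q^0\ge Q^1$.

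Call a scheduler *even* if $u(t)$ depends only on $t$, $|e(t)|$, $b(t)$ and $y(0),\dots,y(t-1)$. The following symmetry argument is standard; compare [10, Lemma 3].

**Lemma 3.1.** *Under Assumption 1, if $f$ is even, then $J(f,g^\star)\le J(f,g)$ for every $g$.*

*Proof.* Fix $t$. Let $s\le t$ be the last reception time, with $s=0$ if there is none. Reversing the signs of $w(s),\dots,w(t-1)$ preserves the probability law, $s$, and $y(0),\dots,y(t)$. It reverses the sign of $e^+(t)$. Hence $v(t)=\mathbb E[x(t)\mid y(0),\dots,y(t)]$. ∎

## IV. Jointly Optimal Policies

The remaining hypotheses of [1] are these.

**Assumption 2.** $a^2(1-p_{01})<1$.

**Assumption 3.** $p_{11}\ge p_{01}$.

Under Assumptions 1–3, [1, Theorem 4.1] makes three assertions about Problem 1:

- the estimator $g^\star$ is optimal;
- the scheduler may be taken to depend only on $t$, $e(t)$ and $b(t)$;
- an optimal scheduler is even in $e$ and has a threshold in $b$.

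The first assertion fails, and so does the evenness in the third.

**Theorem 4.1.** *There exist $a>1$, $\beta\in(0,1)$ and $0<p_{01}<p_{11}<1$, with $a^2(1-p_{01})<1$, such that the following holds for standard Gaussian noise. For each $b(0)\in[0,1]$ and all sufficiently large $\lambda$,*
$$\inf_{f,g}J(f,g)<\min_f J(f,g^\star).$$
*In particular, no optimal pair contains $g^\star$ or an even scheduler.*

The inequality is proved in Appendix II. The statement about even schedulers then follows from Lemma 3.1.

The argument of [1] breaks at its Lemma 3.4. That lemma updates the joint density of error and belief using a belief transition that does not depend on the error. But the next belief depends on $u(t)$, which does depend on the error. The estimator's conditional density can therefore lose unimodality, as the table in Appendix II illustrates.

**Theorem 4.2.** *Let Assumptions 1–3 hold.*

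1. *The scheduler $f^\star$ minimizes $J(\cdot,g^\star)$. There is an even function $b^\star:\mathbb R\to[0,1]\cup\{\infty\}$ such that $f^\star$ transmits exactly when $b(t)\ge b^\star(e(t))$.*
2. *The pair $(f^\star,g^\star)$ minimizes $J(f,g)$ over all even $f$ and all $g$.*
3. *If $p_{01}=p_{11}$, this pair minimizes $J(f,g)$ over all $f$ and $g$.*

*Proof.* 1) This is proved in Lemmas A.1 and A.2 of Appendix I.

2) For even $f$, Lemma 3.1 and part 1 give $J(f,g)\ge J(f,g^\star)\ge J(f^\star,g^\star)$.

3) Let $F\ge0$ be even and increasing, let $\mu,\nu\ge0$ be integrable, and let $\hat e\in\mathbb R$. Then
$$
\begin{gathered}
\int F(e-\hat e)\,\nu(e)\,de\ge\int F\nu_\sigma,\qquad
\int F\,(\mu+\nu)_\sigma\ge\int F\mu_\sigma+\int F\nu_\sigma,\\
\int F\,(\nu*\varphi)_\sigma\ge\int F\,(\nu_\sigma*\varphi).
\end{gathered}\tag{2}
$$
By the layer-cake formula it suffices to check $F=\mathbf 1_{\{|e|>\rho\}}$. In that case $\int F\nu_\sigma=\inf_{|E|=2\rho}\int_{E^c}\nu$, which gives the first two inequalities. The third follows from Riesz's inequality [12, Theorem 3.7], in the form $\int_E\nu*\varphi\le\int_{-\rho}^{\rho}\nu_\sigma*\varphi_\sigma$ for $|E|=2\rho$.

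Put $p=p_{01}=p_{11}$. From slot $1$ on the belief is $p$, and we omit it from the notation. We claim that if $e(t)$, $t\ge1$, has density $\mu$ given the estimator's past, then under any strategies the next $n$ slots cost at least $\int V_n\mu_\sigma$.

This is trivial for $n=0$. Assume it for $n$, and consider $n+1$ slots. Let $\mu^0\le\mu$ be the part of $\mu$ on which the sensor is silent. The part on which nothing is received is $\nu=(1-p)\mu+p\mu^0$.

Rearrangement commutes with scaling by $a\neq0$. So the induction hypothesis and the first and third inequalities of (2) show that the part $\nu$ costs at least $\int Q_n^0\nu_\sigma$, apart from the present transmission price. For $a=0$ the next error is just $w$, and the same bound holds. After a reception, the remaining cost is at least $\beta\int V_n\varphi=Q_n^0(0)$.

By the second inequality of (2), the total is at least
$$
\big(\lambda+pQ_n^0(0)\big)\int(\mu-\mu^0)+\int Q_n^0\big((1-p)\mu_\sigma+p\mu^0_\sigma\big)
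=\int Q_n^0\,\mu^0_\sigma+\int Q_n^1\,(\mu_\sigma-\mu^0_\sigma).
$$
Since $\mu^0_\sigma\le\mu_\sigma$, this is at least $\int V_{n+1}\mu_\sigma$, which proves the claim.

Apply the claim to $e(1)=w(0)$ and let $n\to\infty$. This gives $J(f,g)\ge\beta\int V\varphi=Q^0(0,b(0))\ge J(f^\star,g^\star)$. ∎

## V. Conclusion

Under Assumptions 1–3, the Kalman-like estimator and an even threshold scheduler are best responses to each other, but they need not be jointly optimal. Our example is obtained by limits, and its gain may be extremely small. It does not decide joint optimality for channels with memory when $|a|\le1$, nor the form of an unrestricted optimal scheduler. The average-cost result [1, Theorem 5.1] is deduced there from the discounted one, so it needs a separate argument. We neither prove nor disprove it.

## Appendix I. Preliminary Results for Section IV

Assumptions 1–3 are in force. For use in Appendix II, we replace the noise $w$ by $mw$, where $m\in[0,1]$.

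**Lemma A.1.** *With $g^\star$ fixed, $V$ is the optimal cost and $f^\star$ attains it. The functions $V,Q^0,Q^1$ are continuous in $(e,b,m)$ and bounded by a constant times $1+e^2$.*

*Proof.* If the sensor always transmits, then for $t\ge1$
$$\mathbb E\,e^+(t)^2\le(1-p_{01})\big(a^2\,\mathbb E\,e^+(t-1)^2+\sigma_w^2\big).$$
By Assumption 2, this policy costs at most $C(1+e^2)$.

Every policy costs at least $V=\lim V_n$. Monotone convergence gives (1) without subscripts. Iterating that equation along $f^\star$ and dropping the nonnegative terminal term shows that $f^\star$ costs at most $V$.

Each $V_n$ is continuous by dominated convergence. Under an optimal $2n$-slot policy, some $k\in[n,2n)$ has $\beta^k\,\mathbb E\,e^+(k)^2\le V/n$. Switching to constant transmission after slot $k$ gives
$$0\le V-V_{2n}\le C'\big(\beta^n+(1+e^2)/n\big).$$
So $V$ is a locally uniform limit of continuous functions. Continuity of $Q^0$ and $Q^1$ follows by dominated convergence. ∎

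**Lemma A.2.** *The function $H=Q^0-Q^1+\lambda$ is even in $e$ and satisfies*
$$H(e,b)\ge be^2,\qquad H(e,\tau b)\le\tau H(e,b)+(1-\tau)\lambda\quad(0\le\tau\le1).\tag{3}$$
*Hence the transmission set $\{b:H(e,b)\ge\lambda\}$ is empty or an interval $[b^\star(e),1]$. Moreover, $V_n$ and $Q_n^0$ are even and increasing in $e$.*

*Proof.* For $y\ge0$, the derivative of $\mathbb P(|y+w|\le\rho)$ in $y$ is $\varphi(y+\rho)-\varphi(y-\rho)\le0$ almost everywhere. By the layer-cake formula, averaging over the noise preserves the class of even and increasing functions. The last assertion now follows from (1).

We next show by induction that $F=V_n(e,\cdot)$ satisfies
$$0\le F(\tau b+(1-\tau)b')-\tau F(b)-(1-\tau)F(b')\le(1-\tau)\lambda\qquad(b'\le b).\tag{4}$$
This holds for $V_0$. If it holds for $V_n$, it holds for $Q_n^0$, because $\mathcal T$ is affine and nondecreasing. It then holds for $H_n=Q_n^0-Q_n^1+\lambda$, because $Q_n^1$ is affine in $b$.

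We have $H_n(e,0)=0$ and $H_n(e,1)=Q_n^0(e,1)-Q_n^0(0,1)\ge e^2$. Taking $b'=0$ in (4) therefore gives (3) for $H_n$.

Now $V_{n+1}$ differs by an affine function of $b$ from $M=\min\{H_n,\lambda\}$. The function $M$ is concave, which is the left inequality of (4). For the right inequality there are two cases.

- If $H_n(e,b)\ge\lambda$, it follows from $0\le M\le\lambda=M(b)$.
- If $H_n(e,b)<\lambda$, then (3) gives $M=H_n$ on $[0,b]$, so it is inherited from $H_n$.

This closes the induction. Let $n\to\infty$ to obtain (3). ∎

## Appendix II. Proof of Theorem 4.1

We first find an improvement in a noiseless model whose error is spread by Lebesgue measure. We then show that this model describes an unstable Gaussian source long after the last reception.

**Step I: Parameters.** Let
$$(d_0,\dots,d_8)=(-1,1,1,-2,0,2,-1,-1,1),$$
with $d_t=0$ for all other integers $t$. Define
$$\Phi(a)=\sum_t a^t\Big[(d_t-d_{t-3})^2-a^{1/2}(d_t-d_{t-1})^2+a\,(d_t-d_{t-4})^2\Big].$$
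The sums $\sum_t d_td_{t-k}$ for $k=0,1,3,4$ are $14,-4,8,3$. Hence $\Phi(1)=12-36+22=-2$. Fix $a>1$ so close to $1$ that $\Phi(a)<0$ and $\kappa:=a^5-1<1$.

For small $q>0$, set
$$p_{01}=1-q,\qquad p_{11}=1-q^3,\qquad\lambda=\kappa/q^2,\qquad\beta=1-1/\lambda.$$
Assumptions 2 and 3 hold. In Steps I–III, limits are taken as $q\to0$.

We describe the belief by the failure probability $r=1-b$. Silence changes $r$ to $r'=q^3+(q-q^3)r$. Let $r_k$ be its value $k$ slots after the latest failure, and let $r_\infty$ be its stationary value. Then
$$r_1=q,\qquad r_2\sim q^2,\qquad r_3\sim2q^3,\qquad r_\infty\sim q^3.$$

**Step II: The noiseless scheduler.** Take $m=0$. We claim that, for small $q$ and each $r\le q$, there is $\theta(r)>0$ such that $Q^0-Q^1$ has the sign of $|e|-\theta(r)$. We also claim that
$$\theta(r_\infty)\to1,\qquad\theta(r_3)\to1,\qquad\theta(r_2)\to a^{5/2},\qquad\theta(r_1)\to\infty.\tag{5}$$

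Without noise, the optimal cost after a reception is zero. A policy is thus a list of slots in which to attempt until one attempt succeeds. Its cost is $e^2D+\lambda N$, where $N$ is the expected discounted number of attempts and neither $D$ nor $N$ depends on $e$.

A list that starts at once has $N\ge1$. For any other list, the first attempt fails with probability at most $r_2$ and each later one with probability at most $q$. Such a list has
$$N\le\beta\Big(1+\frac{r_2}{1-q}\Big)=1-(\kappa^{-1}-1)q^2+O(q^3)<1.$$
Thus, as functions of $\lambda/e^2$, the quantity $(Q^1-\lambda)/e^2$ is nondecreasing and $(Q^0-\lambda)/e^2$ is strictly decreasing. So $(Q^0-Q^1)/e^2$ is strictly increasing in $|e|$. The difference $Q^0-Q^1$ is continuous, equals $-\lambda$ at $e=0$, and is positive for large $|e|$ by (3). This gives $\theta(r)$.

For (5), let $W(e)$ be the value of $Q^0$ at $b=0$, so that $Q^1=\lambda+rW(e)$. Writing $V$ in terms of $r$ and using $\beta\lambda=\lambda-1$, we have
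$$Q^0-Q^1=e^2-1-rW(e)+\beta\big(V(ae,r')-\lambda\big).\tag{6}$$
The last term is at most $r'W(ae)$. It is nonnegative if $|e|\ge1$, because then every slot before the first attempt costs at least $1=(1-\beta)\lambda$.

Fix $e$. Constant transmission gives $W(e)\le\lambda/(1-q)+O(1)$. If $|e|\ge1$, we also have $W(e)\ge\beta\lambda$, so $q^2W(e)\to\kappa$. For $|e|\ge1$, the right side of (6) therefore tends to

- $e^2-1$ if $r=r_3$ or $r=r_\infty$;
- $e^2-a^5$ if $r=r_2$;
- $-\infty$ if $r=r_1$.

For $|e|<1$ and $r\in\{r_3,r_\infty\}$, it is at most $e^2-1+o(1)$. This proves (5).

**Step III: A profitable shift.** Keep $m=0$ and let time run over $\mathbb Z$. Until a reception, the error in slot $t$ is $a^tz$, where $z\neq0$. The belief is stationary until the first attempt.

Put $\gamma_t=\eta d_t$, with $\eta>0$ to be fixed. Until a reception, the estimator adds $a^t\gamma_t$ to its estimate, and the sensor attempts when $a^t|z-\gamma_t|\ge\theta(r)$. Let $u_t(z)$ be this decision, and let $S_t(z)$ be the probability of no reception up to and including slot $t$. The cost from slot $0$ on is
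$$C^\gamma(z)=\sum_{t\ge0}\beta^t\big[S_t(z)\,a^{2t}(z-\gamma_t)^2+\lambda u_t(z)S_{t-1}(z)\big].$$
Let $C^0$ be the same cost with $\gamma=0$. We show that, for small $q$,
$$\int_{\mathbb R}\big(C^\gamma(z)-C^0(z)\big)\,dz<0.\tag{7}$$

Consider the silence intervals
$$I_t=\{z:a^t|z-\gamma_t|<\theta(r_\infty)\},\qquad L_t=\{z:a^t|z-\gamma_t|<\theta(r_2)\}.$$
Both are centered at $\gamma_t$. Their lengths do not depend on $\gamma$, and $|I_t|\sim2a^{-t}$, $|L_t|\sim2a^{5/2-t}$ by (5). Only finitely many centers are nonzero. We can therefore fix $\eta$, depending only on $a$, so that for small $q$
$$I_s\subset L_{s+2}\subset I_{s-1}\qquad\text{for all }s.$$
What follows applies both to this $\gamma$ and to $\gamma=0$. All implied constants depend only on $a$.

*The attempts.* Let $z\in I_{s-1}\setminus I_s$, so that the first attempt is in slot $s$. For $t\ge s$, both $z$ and $\gamma_t$ lie in $I_{s-1}$, whence
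$$a^t|z-\gamma_t|=O(a^{t-s}).\tag{8}$$
Since $\theta(r_1)\to\infty$, no two attempts up to slot $s+6$ are consecutive. In a slot $t\ge s+3$ with $r\in\{r_2,r_3\}$, silence would require $z\in L_t\subset I_{t-3}\subset I_s$, so the sensor attempts. The attempts up to slot $s+6$ are therefore
$$\{s,s+3,s+5\}\ \text{ on }L_{s+2}\setminus I_s,\qquad\{s,s+2,s+4,s+6\}\ \text{ on }I_{s-1}\setminus L_{s+2},\tag{9}$$
and all later gaps are at most $2$. Since $r_k\le(2q)^k$ for $k\le3$,
$$S_t(z)\le r_\infty(2q)^{t-s-1}\qquad(t\ge s+3).\tag{10}$$

*The transmission cost in slot $t$.* By (9), the contribution to $\lambda\int u_tS_{t-1}\,dz$ from $t-s\le6$ depends only on interval lengths, and so not on $\gamma$. By (10), the rest is
$$\lambda\sum_{k\ge7}O(a^{k-t})\,r_\infty(2q)^{k-2}=O(r_\infty q^3a^{-t}).$$

*The squared error in slot $t$.* From (9) we read off $S_t$, moving outward from $\gamma_t$:

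| $z$ lies in | $I_t$ | $L_t\setminus I_t$ | $I_{t-3}\setminus L_t$ | $L_{t-1}\setminus I_{t-3}$ | $I_{t-4}\setminus L_{t-1}$ |
|---|---|---|---|---|---|
| attempts so far | none | one | $t-2,\ t$ | $t-3,\ t$ | $t-3,\ t-1$ |
| $S_t(z)$ | $1$ | $r_\infty$ | $r_\infty r_2$ | $r_\infty r_3$ | $r_\infty r_2$ |

Because $r_3\ll r_2$, this function has a dip in the fourth region. The table gives
$$S_t=(1-r_\infty)\mathbf 1_{I_t}+r_\infty(1-r_2)\mathbf 1_{L_t}+r_\infty r_2\big(\mathbf 1_{I_{t-3}}-\mathbf 1_{L_{t-1}}+\mathbf 1_{I_{t-4}}\big)+R_t.$$
The remainder $R_t$ equals $S_t$ in the fourth region and outside $I_{t-4}$, and vanishes elsewhere. By (8) and (10),
$$\int R_t\,a^{2t}(z-\gamma_t)^2dz=O(r_\infty a^{-t})\Big(r_3+\sum_{k\ge4}a^{3k}(2q)^{k-1}\Big)=O(r_\infty q^3a^{-t}).$$

For an interval $I$ with center $z_0$,
$$\int_I(z-\gamma_t)^2dz=|I|^3/12+|I|\,(z_0-\gamma_t)^2.$$
So the terms from $I_t$ and $L_t$ do not depend on $\gamma$. These estimates also show that $C^\gamma$ and $C^0$ are integrable. Summing over $t\ge0$,
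$$
\begin{aligned}
\int(C^\gamma-C^0)
&=r_\infty r_2\sum_{t\ge0}(\beta a^2)^t\Big[|I_{t-3}|(\gamma_t-\gamma_{t-3})^2-|L_{t-1}|(\gamma_t-\gamma_{t-1})^2\\
&\hspace{10em}+|I_{t-4}|(\gamma_t-\gamma_{t-4})^2\Big]+O(r_\infty q^3)\\
&=2a^3\eta^2\,r_\infty q^2\big(\Phi(a)+o(1)\big).
\end{aligned}
$$
This proves (7). From now on $q$ is fixed, and constants may depend on it.

**Step IV: Gaussian noise.** Return to Problem 1 with noise $mw(t)$, where $w(t)$ is standard Gaussian. Fix $b(0)$, put $T=\lceil1/m\rceil$, and let $m\to0$.

Let $g$ agree with $g^\star$, except that in slot $T+t$, $0\le t\le8$, it adds $a^t\gamma_t$ if no packet has yet arrived. Let $f$ follow $f^\star$ before slot $T$ and respond optimally to $g$ from then on.

Let $U_m(e,b)$ be the resulting cost from slot $T$, given no earlier reception. It is obtained from $V$ by nine dynamic programming steps, so it is continuous in $(e,b,m)$ by Lemma A.1. Put
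$$F_m(e,b)=\tfrac12\big(U_m(e,b)+U_m(-e,b)\big)-V(e,b).$$
Then $F_m\le B:=\sum_ta^{2t}\gamma_t^2$. Indeed, the sensor could keep using $f^\star$, and then the terms linear in $\gamma$ cancel between $e$ and $-e$.

Let $\bar e$ be the error path without receptions: $\bar e(0)=0$ and $\bar e(k+1)=a\bar e(k)+mw(k)$. Given this path, let $S$ be the probability of no reception before $T$, and let $b$ be the belief in slot $T$ on that event. Both are unchanged when the noise changes sign. With $z=\bar e(T)$, it follows that
$$J(f,g)-J(f^\star,g^\star)=\beta^T\,\mathbb E\big[S\,F_m(z,b)\big].\tag{11}$$

We use $z$ in place of $w(0)$ as a variable of integration. Given $w(1),\dots,w(T-1)$, it has density $h\varphi(hz-Y_T)\le h$, where
$$h=\frac{a^{1-T}}{m}\to0,\qquad Y_T=\sum_{k=1}^{T-1}a^{-k}w(k)\to Y\quad\text{a.s.}$$
In these variables,
$$\bar e(T-j)=a^{-j}z-n_j,\qquad n_j=m\sum_{i=1}^ja^{i-j-1}w(T-i)\qquad(0\le j<T).$$
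The second moments of the $n_j$ are uniformly bounded. Also $\max_j|n_j|\le m\max_{1\le k<T}|w(k)|/(a-1)\to0$ almost surely.

*Bounded $z$.* Fix $z\ne0$ outside the countable set of points $\pm a^j\theta(r)$ with $j\in\mathbb Z$ and $r\in\{r_1,r_2,r_3,r_\infty\}$. At $e=m=0$ we have $Q^0-Q^1=-\lambda$ for every belief. By continuity, $f^\star$ is silent whenever $|e|$ and $m$ are small.

Hence, for small $m$, all attempts before $T$ lie in the last $j_0(z)$ slots. The belief at the start of those slots tends to the stationary one. By continuity and the choice of $z$, the finitely many decisions in them eventually agree with those of Step III.

So $(S,b)$ converges almost surely to $(S_{-1}(z),b_0(z))$, where $b_0(z)$ is the belief in slot $0$ of Step III. Both limits are even in $z$. At $m=0$ we have
$$S_{-1}(z)\,V(z,b_0(z))=C^0(z),\qquad S_{-1}(z)\,U_0(z,b_0(z))\le C^\gamma(z).$$
Bounded convergence now gives, for each $Z>0$,
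$$\lim_{m\to0}h^{-1}\,\mathbb E\big[SF_m;\,|z|\le Z\big]\le\mathbb E\varphi(Y)\int_{-Z}^Z(C^\gamma-C^0).\tag{12}$$

*Large $z$.* From slot $1$ on, the belief is at least $p_{01}$. By (3), $f^\star$ then attempts whenever $|e|\ge\rho:=\sqrt{\lambda/p_{01}}$, and each attempt fails with probability at most $q$. Considering the last slot before $T$ with $|\bar e|<\rho$, we get
$$S\le q^{T-1}+\sum_{j=1}^{T-1}q^{j-1}\mathbf 1_{\{|\bar e(T-j)|<\rho\}}\le q^{T-1}+\frac1{z^2}\sum_{j=1}^{T-1}q^{j-1}a^{2j}(\rho+|n_j|)^2.$$
Since $a^2q<1$, there is a constant $C$, independent of $m$ and $Z$, such that
$$h^{-1}\,\mathbb E\big[SF_m;\,|z|>Z\big]\le B\big(m(aq)^{T-1}+C/Z\big).\tag{13}$$

Add (12) and (13), and let $Z\to\infty$. Since $\mathbb E\varphi(Y)>0$, (7) gives
$$\limsup_{m\to0}h^{-1}\,\mathbb E[SF_m]<0.$$
By (11) and Lemma A.1, $J(f,g)<J(f^\star,g^\star)=\min_{f'}J(f',g^\star)$ for all small $m$.

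Finally, divide the source and the estimates by $m$. The noise becomes standard Gaussian and the price becomes $\lambda/m^2$, while $a,\beta,p_{01},p_{11}$ are unchanged. Every sufficiently large price arises in this way. ∎
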